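# Trading false positives against false negatives in non-adaptive threshold group testing with a gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In threshold group testing, a pool tests positive if it contains at least $u$ defective items, negative if it contains at most $\ell$, and arbitrarily otherwise. When the gap $g=u-\ell-1$ is positive, some misclassification is unavoidable. We ask how many non-adaptive tests are needed for up to $d$ defectives among $n$ items if the output may have $a\ge g$ false positives and $b\ge g$ false negatives, and $e$ outcomes may be wrong.

Fix thresholds with $g\ge1$, and put $m=\min(a,b)$ and $M=\max(a,b)\le d$. We give a scheme with

$$t=O\left(\left(\frac dm\right)^{g+1}\left(e+\frac mM\,d\ln n\right)\right)$$

tests and decoding time $O(tn^{g+1})$. For constants $c,C$ depending only on $u$, this number of tests is optimal within a factor $O(\ln d)$ whenever $M\le cd$ and $n\ge d^C$. It is optimal within a constant factor if, in addition, $\ell\ge1$, $b\le d/\ln d$ and $\ln n\ge Cd^2$.

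## I. Introduction

Group testing, which goes back to Dorfman [1], locates a small set $S$ of defective items by testing pools of items. In the classical model, one defective makes a pool positive. Damaschke [2] introduced *threshold group testing* (TGT), where a positive outcome is guaranteed only by $u$ or more defectives, and a negative outcome only by $\ell$ or fewer. He showed that $S$ can be recovered up to $g=u-\ell-1$ false positives and $g$ false negatives, and in general no better. We call an output $S'$ *$(a,b)$-accurate* if $|S'\setminus S|\le a$ and $|S\setminus S'|\le b$.

This paper concerns non-adaptive schemes in the "for all" model, with fixed thresholds. Chen and Fu [3] obtained $(g,g)$-accuracy from $O(d^{u+1}\ln n)$ tests. Cheraghchi [4] lowered the number of tests to $O(d^{g+2}\ln d\ln(n/d))$, without an efficient decoder. He also showed that the exponent $g+2$ is necessary for designs that distinguish all sets $S,T$ with $|S\setminus T|>g$.

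Bui, Cheraghchi and Echizen [5] gave up some accuracy in exchange for faster decoding. Their three decoders are $(g,g)$-, $(O(d),g)$- and $(g,2g)$-accurate. All three read the outcomes of the same matrix, which suggests a question:

> How many tests does each accuracy $(a,b)$ actually require, and does the answer depend on which kind of mistake is relaxed?

For classical testing, selectors and list-disjunct matrices show that allowing $a\le d$ false positives reduces the number of tests to $O((d^2/a)\ln n)$ [6], [7]. Damaschke [2] gave trade-offs for adaptive TGT, with a number of tests polynomial in $n$. Other work assumes random outcomes inside the gap [8] or has no gap [9]–[11]. To our knowledge, the question above has not been treated.

### A. Contributions

The first contribution (Theorem 1) is a scheme for all $g\le a,b\le d$ with

$$O\left(e\left(\frac dm\right)^{g+1}+\frac{d^{g+2}}{M\,m^g}\ln n\right)\tag{1}$$

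tests and a polynomial-time decoder. Here and below, $m=\min(a,b)$ and $M=\max(a,b)$.

The second contribution (Theorem 2(i)) is a lower bound for arbitrary designs and decoders. For $M\le cd$ and $n\ge d^C$, it matches the first term of (1), and matches the second within a factor $O(\ln d)$. Up to that factor, the two kinds of mistake are therefore interchangeable. The larger allowance enters with exponent $1$ and the smaller with exponent $g$. Only the smaller allowance reduces the cost of erroneous outcomes.

The third contribution (Theorem 2(ii)) removes the factor $\ln d$ when, in addition, $\ell\ge1$, $b\le d/\ln d$ and $\ln n\ge Cd^2$. The proof plays a knockout tournament among random sets of items.

### B. Comparison

**Table I.** Non-adaptive schemes for fixed thresholds. The constant $\delta>0$ is arbitrary.

| Scheme | Accuracy | Number of tests $t$ | Decoding time |
|---|---|---|---|
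| Cheraghchi [4] | $(g,g)$ | $O(d^{g+2}\ln d\ln\frac nd)$ for $e=0$ | not given |
| Bui et al. [5] | $(g,g)$, $(g,2g)$ | $O(d^u(e+d\ln n))$ | $O(tn^u)$ plus a search term |
| Bui et al. [5] | $(O(d),g)$ | $O(d^u(e+d\ln n))$ | $O(tn^u)$ |
| Theorem 1 | $(a,b)$ | (1) | $O(tn^{g+1})$ |
| special case | $(g,g)$ | $O(d^{g+1}(e+d\ln n))$ | $O(tn^{g+1})$ |
| special case | $(g,\delta d)$, $(\delta d,g)$ | $O(d^{g+1}(e+\ln n))$ | $O(tn^{g+1})$ |

*1) Number of tests.* Let $e=0$, $a=d^x$ and $b=d^y$ with $0<x,y<1$. For $n\ge d^C$, our bounds determine the exponent of $d$ to be $g+2-\max(x,y)-g\min(x,y)$. The lower bound in [4] concerns only the endpoint $x=y=0$. Like the bounds for cover-free families [12], [13], it loses a logarithm.

*2) Decoding time.* The decoders in [3], [5] examine all $u$-subsets of items. Ours examines $(g+1)$-subsets of items, and only when $M$ or $|S|$ is below a constant. Otherwise its running time is $O(tn\ln d)$.

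## II. Preliminaries

### A. Notations

The thresholds are fixed and $g\ge1$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $u$. A random set has *density* $p$ if it contains each item of $[n]$ independently with probability $p$.

### B. Problem definition

The defective set $S\subseteq[n]$ satisfies $u\le|S|\le d$. A *design* is a list of pools $P\subseteq[n]$. An outcome is *erroneous* if it is positive although $|P\cap S|\le\ell$, or negative although $|P\cap S|\ge u$.

An *$(a,b,e)$-scheme* is a design with a decoder whose output is $(a,b)$-accurate for every $S$ and every outcome vector with at most $e$ erroneous entries. A pool *separates* two sets if it contains at least $u$ items of one and at most $\ell$ items of the other.

## III. An error-tolerant form of Chen and Fu's hypergraph step

The decoder of [3] searches a hypergraph for a large complete subhypergraph. We need a version that tolerates wrong edges. The proof uses iterative compression, a technique from [14].

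**Lemma 1.** *Let every $(g+1)$-subset of a set $V$ be labelled positive or negative. With $O(|V|^{g+1})$ operations and label look-ups, one can find $Y\subseteq V$ such that the following hold for all $H,X\subseteq V$.*

1. *If all $(g+1)$-subsets of $V\setminus(H\cup X)$ are negative, then $|Y\setminus H|\le g+|X|$.*
2. *If, in addition, all $(g+1)$-subsets of $H\setminus X$ are positive, then $|H\setminus Y|\le g+O(|X|)$.*

*Proof.* For disjoint sets $Y,I$, a *conflict* is a negative $(g+1)$-subset of $Y$ or a positive $(g+1)$-subset of $I$. We maintain a pair without conflicts, starting from empty sets and inserting one element at a time.

To insert $v$, put it in $I$ and explore a search tree of depth $2g+1$. At each node, pick a conflict if there is one. Unless the node is a leaf, branch on which element of that conflict changes side. If some node has no conflict, adopt its pair. Otherwise restore the previous pair, and permanently discard $v$ and the $O(1)$ elements of the picked conflicts.

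Every conflict at a node contains $v$ or a moved element. Hence an insertion costs $O(|V|^g)$.

Part 1 holds because all $(g+1)$-subsets of $Y$ are positive. For part 2, call an element *misplaced* if it lies outside $X$ and belongs to $Y\setminus H$ or $I\cap H$. A pair without conflicts has at most $g$ misplaced elements on each side, so the root of a search has at most $2g+1$. Every conflict that avoids $X$ contains a misplaced element. If all picked conflicts avoid $X$, the branch that always moves a misplaced element therefore reaches a node without conflicts.

Thus each failed search discards an element of $X$, and $O(|X|)$ elements are discarded in total. At the end, $|I\cap H|\le g+|X|$, which gives part 2. ∎

## IV. Proposed scheme

**Theorem 1.** *Let $u\le d\le n$, $g\le a,b\le d$ and $e\ge0$. There is an $(a,b,e)$-scheme whose number of tests $t$ is bounded by (1). A randomized construction yields such a scheme with probability at least $1-1/n$. The decoder is deterministic and takes time $O(tn^{g+1})$. It takes time $O(tn\ln d)$ if both $M$ and $|S|$ exceed a constant.*

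### A. Main idea

As in concatenated designs [15], we hash the items into buckets. Each pool consists of $g+1$ buckets and an *anchor*, a set meant to supply exactly $\ell$ defectives. Lifting thresholds in this way is an idea from [2], [4].

The decoder first finds an estimate $S_0$ with $O(M)$ mistakes. It then collects a small set $W$ of doubtful items, in rounds resembling expander decoding [16]. In the end, at most $m$ mistakes of each kind lie outside $W$. Adding $W$ to $S_0$ leaves few false negatives, and removing it leaves few false positives.

### B. Encoding

*1) Estimating $|S|$.* Let $s_0$ be the largest power of two not exceeding $\max(1,m/(64u))$. A *scale* is a power of two in $[s_0,d]$. At each scale $s$, take a large constant times $e+s\ln n$ pools of density $1/(8s)$.

A set of fewer than $s$ items meets such a pool with probability below $1/8$. A set of $64us$ items has at least $u$ items in it with probability above $7/8$. Apply Hoeffding's inequality and a union bound over these sets. With high probability, despite $e$ errors, the majority outcome is negative whenever $|S|<s$ and positive whenever $|S|\ge64us$.

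The decoder selects the largest scale with a positive majority. If there is none and $s_0>1$, then $|S|<m$ and it outputs $\emptyset$. If there is none and $s_0=1$, it selects $s=1$. With $\Lambda=128u$, the selected scale satisfies

$$s\le|S|\le\Lambda s,\qquad m\le\Lambda s.$$

This part uses $O(e\ln(2d/m)+d\ln n)$ tests, which is within (1). The design also contains the following pools for every scale $s$.

*2) Anchors.* Call $T\subseteq[n]$ *admissible* if $\max(u,s/2)\le|T|\le2\Lambda s$. An anchor is a random set of density $\alpha/s$. It is *exact* for $T$ if it contains exactly $\ell$ items of $T$, and *overfull* if it contains more.

Put $\beta=(\alpha/2u)^\ell/20$, and fix $\alpha\le1/(4\Lambda)$ so small that $(2\Lambda\alpha)^{\ell+1}\le\beta/2$. For admissible $T$, an anchor is then overfull with probability at most $\beta/2$. It is exact and avoids a prescribed $(g+1)$-subset of $T$ with probability at least

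$$\binom{|T|-g-1}{\ell}\left(\frac\alpha s\right)^\ell(1-2\Lambda\alpha)\ge\frac12\left(\frac{|T|\alpha}{us}\right)^\ell\ge10\beta .$$

*3) Parameters.* Put $\theta=1/(4g+4)$ and $\varepsilon=\min(\beta,\theta)/(16u)$. Fix an integer $\nu$ with $(1-10\beta)^\nu\le\varepsilon/4$. Let $q$ be the least power of two with $q\ge4\Lambda s/\varepsilon$. Then $\Delta=2\alpha\nu q/s$ is a constant.

A small constant $c_0$ and a large constant $C_0$ are chosen last. The constants in Section IV-D do not depend on them. Define:

- $\kappa$, the largest power of two not exceeding $\max(1,c_0\min(M,s))$;
- $\mu$, the largest power of two not exceeding $\min(\kappa,(m+1)/(g+1))$;
- $N=\lceil C_0(e/\mu+(s/\kappa)\ln n)\rceil$.

In particular, $e\le\varepsilon\mu N$.

*4) Pools.* In each of $N$ *layers*, assign every item independently and uniformly to one of $q$ *buckets*. Divide the buckets of a layer into $\kappa$ equal *small groups*, and also into $\mu$ equal *large groups*. Give each small group one anchor and each bucket $\nu$ anchors, all independent. We test all pools of two types.

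- **Type 1:** the union of $g+1$ buckets of a small group and the anchor of that group.
- **Type 2:** the union of $g+1$ buckets of a large group and one anchor of one of those buckets.

Since $\mu=\Theta(m)$ and $s/\kappa=O(d/M)$, the number of these pools is

$$O\left(N\mu\left(\frac s\mu\right)^{g+1}\right)=O\left(\left(\frac sm\right)^{g+1}\left(e+\frac mM\,d\ln n\right)\right).$$

The sum over scales is geometric, which gives (1).

*5) Properties of the design.* An item is *typical* for $T$ if:

- (a) its bucket contains another item of $T$ in at most $4\varepsilon N$ layers;
- (b) the anchor of its small group is exact in at least $8\beta N$ layers and overfull in at most $\beta N$ layers;
- (c) its bucket has no exact anchor in at most $\varepsilon N$ layers.

Below, $(x,j)$ denotes a pair consisting of an item and a layer.

**Lemma 2.** *With probability at least $1-n^{-3}$, the following hold.*

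- **(P1)** *If $X\subseteq U$ and $|U|\le4\Lambda s\min(1,|X|/\kappa)$, there are at most $4\varepsilon N|X|$ pairs $(x,j)$ with $x\in X$ whose bucket contains another item of $U$.*
- **(P2)** *Every item lies in at most $\Delta N$ anchors of buckets.*
- **(P3)** *If $|U|\le\varepsilon q/(2\Delta)$, there are at most $\varepsilon N|U|$ pairs $(x,j)$ with $x\in U$ whose bucket has an anchor meeting $U$.*
- **(P4)** *For every admissible $T$, at most $2(\kappa-1)$ items are not typical.*
- **(P5)** *If $\kappa=1$, then for every admissible $T$ and every $(g+1)$-subset $A\subseteq T$, at least $8\beta N$ group anchors are exact and avoid $A$.*

*Proof.* For (P1), place $U\setminus X$ first and then the items of $X$ one by one. Each lands in an occupied bucket with conditional probability at most $\varepsilon$. There are at most $2\varepsilon N|X|$ such landings, except with probability $\exp(-\Omega(N|X|))$. Each landing accounts for at most two pairs. For given $|X|$ there are $n^{O(s|X|/\kappa)}$ choices of $(X,U)$, so a union bound applies.

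Properties (P2) and (P5) follow from Chernoff bounds, with union bounds over $n$ and $n^{O(s)}$ choices respectively.

For (P3), fix anchors satisfying (P2). At most $\Delta N|U|\le\varepsilon Nq/2$ buckets have an anchor meeting $U$. The count in (P3) is therefore a sum of independent indicators with mean at most $\varepsilon N|U|/2$. It is too large with probability $\exp(-\Omega(N|U|))$, and we take a union bound over $U$.

For (P4), applying (P1) with $|X|=\kappa$ and $U=T\cup X$ shows that fewer than $\kappa$ items violate (a). Now fix $T$. Except with probability $\exp(-\Omega(N\kappa))$:

- at least a fraction $9\beta$ of the group anchors are exact;
- at most a fraction $3\beta/4$ of them are overfull;
- at most a fraction $\varepsilon/2$ of the buckets lack an exact anchor.

Given such anchors, the items violate (b) or (c) independently, each with probability $\exp(-\Omega(N))$. Some $\kappa$ items do so with probability at most $n^\kappa\exp(-\Omega(N\kappa))$. Since $N\kappa\ge C_0s\ln n$, a union bound over $T$ finishes the proof. ∎

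**Lemma 3.** *Assume (P1). Let $\tau\in\{\beta,\theta\}$, and choose at most $zN$ buckets, where $z\le\tau s$. At most $2z/\tau$ items lie in $\tau N$ or more chosen buckets.*

*Proof.* Let $X$ be any set of at most $4\Lambda s$ such items. By (P1) with $U=X$, we have $\tau N|X|\le zN+4\varepsilon N|X|$. Hence $|X|\le2z/\tau\le2s$, which also rules out larger sets. ∎

### C. Decoding

**Algorithm 1** (run at the selected scale).

1. If $c_0\min(M,s)<1$, label the $(g+1)$-sets of items as follows. A set is positive if, in at least $4\beta N$ layers, it occupies $g+1$ buckets whose type 1 pool is positive. Output the set given by Lemma 1 and stop.
2. In every small group, apply Lemma 1 to the buckets, labelled by the type 1 outcomes. Call the returned buckets *accepted*. Let $S_0$ consist of the items lying in at least $4\beta N$ accepted buckets.
3. Let $W$ consist of the items that are not typical for $S_0$. Repeat the following for $R=O(\ln(2\kappa/\mu))$ rounds.
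   - **(3a)** An item is *blocked* in a layer if its bucket, or an anchor of its bucket, meets $W$. While some item outside $W$ is blocked in at least $\theta N$ layers, add it to $W$.
   - **(3b)** A type 2 pool avoiding $W$ is *violated* if it is positive with at most $\ell$ items of $S_0$, or negative with at least $u$ items of $S_0$. Choose a maximal family of violated pools that share no bucket, and *mark* their buckets. Add to $W$ every item lying in at least $\theta N$ marked buckets.
4. Output $S_0\cup W$ if $a\ge b$, and $S_0\setminus W$ otherwise.

### D. Correctness

*1) Step 1.* Here $\kappa=\mu=1$, every item is typical for $S$, and $e\le\varepsilon N$. By (P5), a $(g+1)$-subset of $S$ is counted in at least $8\beta N-4(g+1)\varepsilon N-e\ge7\beta N$ layers. A set disjoint from $S$ is counted in at most $\beta N+4(g+1)\varepsilon N+e\le2\beta N$ layers. Lemma 1 with $H=S$ and $X=\emptyset$ gives $(g,g)$-accuracy.

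From now on, $\kappa\le c_0\min(M,s)$. For small $c_0$, quantities of order $O(\kappa)$ satisfy the size conditions in (P1), (P3) and Lemma 3.

*2) Step 2.* Consider a small group whose anchor is not overfull for $S$. Let $H$ be the set of its buckets that meet $S$. Let $X$ consist of its buckets that occur in an erroneous test or contain a defective of the anchor. Part 1 of Lemma 1 applies, and part 2 applies if the anchor is exact.

In such a group, call an accepted bucket outside $H$ *faulty*. If the anchor is exact, also call an unaccepted bucket in $H$ faulty. In total there are $O(N\kappa+e)=O(N\kappa)$ faulty buckets. By Lemma 3 and (P4), all but $O(\kappa)$ items are typical for $S$ and lie in fewer than $\beta N$ faulty buckets.

If such an item is defective, it lies in at least $7\beta N$ accepted buckets. Otherwise it lies in at most $(2\beta+4\varepsilon)N<4\beta N$. Hence

$$|S\triangle S_0|\le C_1\kappa\tag{2}$$

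for a constant $C_1$. In particular, $S_0$ is admissible.

*3) Progress in Step 3.* At the start of (3b), put $E=(S\triangle S_0)\setminus W$. Let $D$ be the larger of $E\cap S$ and $E\cap S_0$, and suppose $|D|\ge(g+1)\mu$. Call a pair $(x,j)$ with $x\in D$ *clean* if none of the following applies to its bucket.

| Obstruction | Number of pairs, at most |
|---|---|
| It contains another item of $S_0$, or has no anchor exact for $S_0$ | $5\varepsilon N\lvert D\rvert$, by typicality |
| It contains another item of $E$, or has an anchor meeting $E$ | $10\varepsilon N\lvert D\rvert$, by (P1) and (P3) |
| It or one of its anchors meets $W$ | $\theta N\lvert D\rvert$, by (3a) |
| None of the above, but it occurs in an erroneous test | $(g+1)e\le\varepsilon N\lvert D\rvert$ |

Thus at least $(1-2\theta)N|D|$ pairs are clean.

Take $g+1$ clean pairs in one large group. Form the pool consisting of their buckets and an exact anchor of one of them. This pool avoids $W$ and its outcome is not erroneous. Its intersection with $S\cup S_0$ consists of $g+1$ items of $D$ and $\ell$ items of $S\cap S_0$. It therefore separates $S$ from $S_0$ and is violated.

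By maximality, each large group has at most $g$ clean pairs with unmarked buckets. The number of pairs with marked buckets is thus at least

$$(1-2\theta)N|D|-g\mu N\ge2\theta N|D|.$$

It follows that at least $\theta|D|\ge\theta|E|/2$ items of $D$ enter $W$.

Choose $R$ minimal with $(1-\theta/2)^RC_1\kappa<\mu$. The set $E$ never grows, so after $R$ rounds

$$|E\cap S|,\ |E\cap S_0|\le(g+1)\mu-1\le m.\tag{3}$$

In round $i$, we also have $|E|\le(1-\theta/2)^{i-1}C_1\kappa+2(g+1)\mu$.

*4) The size of $W$.* Every violated pool has an erroneous outcome or meets $E$. The chosen pools share no bucket, and hence no anchor. By (P2), there are at most $e+(1+\Delta)N|E|$ of them. Lemma 3 shows that (3b) adds $O(|E|+\mu)$ items.

Summing over the rounds gives $O(\kappa+\mu R)=O(\kappa)$. So the initial set and all executions of (3b) contribute at most $C_2\kappa$ items, for an integer constant $C_2$.

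Suppose that (3a) adds more than $C_2\kappa$ items in total, and stop when this first happens. Then $|W|\le2C_2\kappa+1$. More than half of the items of $W$ are blocked by other items of $W$ in at least $\theta N$ layers. But (P1) and (P3) allow only $5\varepsilon N|W|<\theta N|W|/2$ such pairs. This contradiction shows that $|W|\le2C_2\kappa$.

By (2), either output of Step 4 has at most $(C_1+2C_2)\kappa\le M$ mistakes, for small $c_0$. By (3), $S_0\cup W$ has at most $m$ false negatives and $S_0\setminus W$ has at most $m$ false positives. The output is therefore $(a,b)$-accurate.

### E. Decoding complexity

A label in Step 1 costs $O(N)$, so that step takes time $O(tn^{g+1})$. There are $O(t)$ buckets and anchors. Hence Step 2 and each round of Step 3 take time $O(tn)$, if (3a) keeps a counter for each item. There are $O(\ln d)$ rounds. Step 1 is skipped when $M\ge1/c_0$ and $|S|\ge\Lambda/c_0$. This proves Theorem 1. ∎

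## V. Lower bounds on the number of tests

**Theorem 2.** *There are constants $c,C>0$ with the following property. Let $g\le a,b\le cd$ and $e\ge0$, and consider an $(a,b,e)$-scheme with $t$ tests.*

*(i) If $n\ge d^C$, then*

$$t=\Omega\left(\left(\frac dm\right)^{g+1}\left(e+\frac mM\cdot\frac{d\ln n}{\ln d}\right)\right).$$

*(ii) If $\ln n\ge Cd^2$, then*

$$t=\Omega\left(\left(\frac dm\right)^{g+1}\left(e+\frac mM\cdot\frac{d\ln n}{1+(b/d)^\ell\ln d}\right)\right).$$

For $\ell\ge1$ and $b\le d/\ln d$, the denominator in (ii) is at most $2$. The bound then matches (1) up to a constant factor.

### A. A configuration that defeats every decoder

Put $k=\lfloor M/m\rfloor+1$, so that $M<km\le2M$. A *configuration* consists of pairwise disjoint sets $K,A_1,\dots,A_k$, with $|K|\ge u$, $|A_i|=2m$, and at most $d$ items in total. We call the sets $A_i$ *blocks* and write $A$ for their union. Define

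$$(T_0,T_i)=\begin{cases}(K,\ K\cup A_i)&\text{if }a\ge b,\\(K\cup A,\ K\cup(A\setminus A_i))&\text{if }a<b.\end{cases}$$

**Lemma 4.** *In every configuration, some pair $T_0,T_i$ is separated by more than $e$ pools.*

*Proof.* Suppose not. If $a\ge b$, declare $P$ positive exactly when $|P\cap T_0|>\ell$. This vector has no errors for $T_0$ and at most $e$ errors for each $T_i$. The output must therefore contain at least $m$ items of every block. It then has at least $km>a$ false positives for $T_0$.

If $a<b$, declare $P$ positive exactly when $|P\cap T_0|\ge u$. The same error bounds hold. The output contains at most $m$ items of each block, so it has at least $km>b$ false negatives for $T_0$. ∎

In both cases, a pool separating $T_0$ from $T_i$ satisfies

$$|P\cap A_i|\ge g+1\quad\text{and}\quad|P\cap K|\le\ell.\tag{4}$$

Call a pool *active* if it contains at least $g+1$ items of some block. When $a\ge b$, call an active pool *critical* if it contains at least $u$ items of some block. When $a<b$, call it critical if it contains at least $u$ items of $A$. A separating pool that avoids $K$ is critical.

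### B. First result

Put $w=\lfloor d/(16u)\rfloor$ and $\lambda=t(m/d)^{g+1}$. For small $c$, we have $w\ge2u$ and $2km\le w/2$.

Draw the items of the blocks, and a further tuple $B$ of $w$ items, independently and uniformly from $[n]$. For large $C$, all of them are distinct with probability at least $0.99$. In the estimates below, items are counted with multiplicity.

Consider a pool of size $pn$. It has at least $g+1$ items in a given block with probability at most $(2mp)^{g+1}$. It is critical with probability at most $k(2mp)^{g+1}(4bp)^\ell$. Independently, it has at most $\ell$ items in $B$ with probability at most $u(1+wp)^\ell\exp(-wp/2)$. For $j\le u$, the product of $p^j$ and this last quantity is $O(d^{-j})$. Consequently, among pools with at most $\ell$ items in $B$,

$$\begin{aligned}\mathbb E\,\#\{P:|P\cap A_i|\ge g+1\}&=O(\lambda),\\ \mathbb E\,\#\{\text{active pools}\}&=O(k\lambda),\\ \mathbb E\,\#\{\text{critical pools}\}&=O(k\lambda(b/d)^\ell).\end{aligned}\tag{5}$$

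*1) The term containing $e$.* Draw $2k$ blocks instead of $k$, and take $K=B$. By (5) and Markov's inequality, there is a draw with distinct items in which $k$ of the blocks each have $O(\lambda)$ pools satisfying (4). Lemma 4 gives $\lambda=\Omega(e)$. This is the first term in both parts of Theorem 2.

*2) Batches.* For the second terms we may assume $t\le d^{g+2}\ln n$. Put

$$r=\left\lfloor\frac{\ln n}{8(g+3)\ln d}\right\rfloor\ge1.$$

With $x=d^{-(g+3)}$, the number of collections of at most $r$ pools is at most $x^{-r}(1+x)^t\le n^{1/8+1/d}\le n^{1/4}$.

Call an item *ordinary* if any collection of at most $r$ pools containing it has at least $\sqrt n$ items in common. At most $n^{3/4}$ items are not ordinary. This is the familiar count of "own subsets" for cover-free families [13]. With probability at least $0.9$, the drawn items are distinct and ordinary.

Suppose we are given at most $wr/2$ active pools. Assign each to an item of $A$ that it contains. Split the pools assigned to each item into *batches* of size at most $r$. This gives at most $|A|+w/2\le w$ batches, and the pools of each batch have at least $\sqrt n$ items in common.

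*3) Proof of part (i).* Suppose that $k\lambda\le c'd\ln n/\ln d$ for a small constant $c'$. By (5), there is a draw with distinct ordinary items in which at most $wr/2$ active pools have at most $\ell$ items in $B$.

Form batches of these pools. For each batch, choose $\ell+1$ common items outside $A$, which is possible since $\sqrt n>d$. Let $K$ consist of $B$ and the chosen items. Then $|K|\le(u+1)w$ and no pool satisfies (4), contrary to Lemma 4. Since $k\le2M/m$, part (i) follows. ∎

*Remark.* The factor $\ln d$ cannot always be removed from (i). Let $\ell=e=0$ and let $n$ be a fixed power of $d$. Identify the items with polynomials of bounded degree over a field whose size is a large constant times $d$. Take one pool for each evaluation point and each set of at most $u$ values [4], [15]. Any $u$ items lie in a pool that avoids any $d$ others, so the decoder of [3] is $(g,g)$-accurate. The design has only $O(d^{g+2})$ pools.

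### C. Second result

The preceding proof put $\ell+1$ items of $K$ into every active pool. When $\ell\ge1$, a non-critical pool is equally harmless if it avoids $K$ altogether. We therefore look for a set $K$ that meets each active pool either not at all or at least $\ell+1$ times. For $\ell=1$, such sets are the obstructions to selective families [17]. Our difficulty is that $K$ must also meet every critical pool, and that there may be very many active pools.

For a family $\mathcal Q$ of pools, let $\sigma(Y)$ denote the set of pools in $\mathcal Q$ that meet $Y$. A *representative* of $\sigma\subseteq\mathcal Q$ is a set $Y$ with $u\le|Y|\le4w$ and $\sigma(Y)=\sigma$. Call $\sigma$ *robust* if every set of at most $d$ items is avoided by some representative of $\sigma$.

**Lemma 5.** *Let $\ln n\ge Cd^2$, and let $V_1,\dots,V_w\subseteq[n]$ each have at least $\sqrt n$ items. Let $\mathcal B$ contain at least half of the tuples in $V_1\times\dots\times V_w$. Suppose that each tuple in $\mathcal B$ misses at most $(w\ln n)/20$ pools of $\mathcal Q$. Then some robust set contains $\sigma(B)$ for some $B\in\mathcal B$.*

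*Proof.* Suppose not. For each non-robust $\sigma$, fix a set $Z(\sigma)$ of at most $d$ items that meets all its representatives.

*The tournament.* Draw $2^{w+2}$ independent uniform tuples from the product, and call their $w2^{w+2}$ coordinates *slots*. By Markov's inequality, at least $2^w$ tuples lie in $\mathcal B$ with probability at least $1/3$. With probability at least $1/4$, this happens and all drawn items are distinct.

On that event, let $2^w$ tuples from $\mathcal B$ be the teams in a knockout tournament of $w$ rounds. When teams $F$ and $F'$ meet, $\sigma(F\cup F')$ is not robust by assumption. Some item $y\in F\cup F'$ therefore lies in $Z(\sigma(F\cup F'))$. The team containing $y$ is eliminated, and $y$ joins the other team. Teams enter each match with fewer than $2w$ items, so $F\cup F'$ is always a representative.

Let the champion start as $B$ and acquire $y_1,\dots,y_w$. Let $O_j$ be its opponent in round $j$, with $y_j$ removed. The sets $B$, $O_j$ and $\{y_j\}$ are all pairwise disjoint. Writing $\sigma_j=\sigma(B\cup\{y_1,\dots,y_j\})$, we have

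$$y_j\in Z(\sigma_j\cup\sigma(O_j))\qquad(1\le j\le w).\tag{6}$$

Classify the indices in increasing order. Let $\mathcal N_j$ be the set of pools that contain $y_j$ but miss $B$ and every $y_i$ with $i<j$ already classified as large. Call $j$ *large* if $|\mathcal N_j|>(\ln n)/10$, and *small* otherwise. For every $j$,

$$\sigma_j\setminus\sigma_{j-1}\subseteq\mathcal N_j.\tag{7}$$

The sets $\mathcal N_j$ with $j$ large are disjoint, so their total size is at most $(w\ln n)/20$. The set $J$ of small indices therefore satisfies $|J|\ge w/2$.

*Such a champion is unlikely to exist.* Fix $J$ and the slots occupied by $B$, the sets $O_j$ and the items $y_j$. There are $\exp(O(w^3))$ choices. Condition on all slots except those of $y_j$ with $j\in J$. We count the possible values of the remaining items by working backwards from $j=w$.

- Since $\sigma_w\supseteq\sigma(B)$, there are at most $2^{(w\ln n)/20}\le n^{|J|/10}$ choices for $\sigma_w$.
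- If $j$ is small and $\sigma_j$ is known, (6) leaves at most $d$ choices for $y_j$. This determines $\mathcal N_j$, and (7) leaves at most $n^{1/10}$ choices for $\sigma_{j-1}$.
- If $j$ is large, $\mathcal N_j$ is already known. All large indices together contribute a factor of at most $2^{(w\ln n)/20}\le n^{|J|/10}$.

Hence there are at most $(dn^{3/10})^{|J|}$ possible values, each of probability at most $n^{-|J|/2}$. A champion exists with probability at most

$$\exp(O(w^3))\,(dn^{-1/5})^{w/2}.$$

For $\ln n\ge Cd^2$ with $C$ large, this is below $1/4$, a contradiction. ∎

*Proof of Theorem 2(ii).* Suppose that $k\lambda(1+(b/d)^\ell\ln d)\le c'd\ln n$ for a small constant $c'$. By (5), with probability at least $0.9$ the tuple $B$ misses at most $(w\ln n)/20$ active pools and at most $wr/2$ critical pools. We can therefore fix blocks of distinct ordinary items for which at least half of all $B\in[n]^w$ have both properties.

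Apply Lemma 5 to the family $\mathcal Q$ of active pools, with every $V_i=[n]$. We obtain a robust set $\Sigma_1$. Its complement $\mathcal Q'=\mathcal Q\setminus\Sigma_1$ has at most $(w\ln n)/20$ pools, of which at most $wr/2$ are critical.

Split these critical pools into at most $w$ batches. Let $V_i$ be the set of items common to the pools of batch $i$, and put $V_i=[n]$ for unused indices. Apply Lemma 5 to $\mathcal Q'$, with $\mathcal B$ the whole product. We obtain a set $\Sigma_2$, robust with respect to $\mathcal Q'$, that contains every critical pool of $\mathcal Q'$.

Choose $\ell+1$ representatives of $\Sigma_1$ and $\ell+1$ representatives of $\Sigma_2$, each avoiding $A$ and all earlier choices. Robustness permits this because $|A|+8uw\le d$. Let $K$ be their union.

A pool in $\Sigma_1\cup\Sigma_2$ contains at least $\ell+1$ items of $K$. Every other active pool avoids $K$ and is not critical. Thus no pool separates any pair $T_0,T_i$, contrary to Lemma 4. Since $k\le2M/m$, part (ii) follows. ∎

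## VI. Conclusion

For fixed thresholds with a positive gap, $g\le a,b\le cd$ and $n\ge d^C$, expression (1) gives the cost of $(a,b)$-accuracy within a factor $O(\ln d)$. It is attained with a polynomial-time decoder. If also $\ell\ge1$, $b\le d/\ln d$ and $\ln n\ge Cd^2$, it gives the exact order. In that range, relaxing $(g,g)$ to $(g,2g)$ as in [5] saves at most a constant factor in tests. A growing allowance for either kind of mistake reduces the noiseless cost proportionally.

We have not closed the logarithmic gap in general for $\ell=0$, for smaller $n$, or for $b$ close to $d$. It would also be useful to attain (1) throughout its range with an explicit design and decoding time sublinear in $n$.
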